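\documentclass[12pt,onecolumn,draftclsnofoot,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\aut}{\operatorname{aut}}

\begin{document}

\title{A Short Proof for the Asymptotic Average Multiplicity of Fixed Structures in Random LDPC Code Ensembles with Bounded Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error floors of low-density parity-check (LDPC) codes are largely caused by small subgraphs of the Tanner graph, known as {\em trapping sets}. Consider a uniformly random Tanner graph with $n$ variable nodes, given degree distributions and bounded degrees. A theorem of Dehghan and Banihashemi states that a fixed structure with $v$ nodes and $m$ edges, whose degrees are compatible with the distributions, occurs $\Theta(n^{v-m})$ times on average. In this paper, we give a short and self-contained proof. The structure together with $m$ separate edges has the same degree sequence as a union of $v$ separate stars, so the two graphs have exactly the same expected number of induced embeddings. Edges and stars can be counted from the degrees alone, and the theorem follows by division. The argument uses neither the configuration model nor any estimate of the probability of a subgraph. It gives the upper bound, the lower bound and the leading constant together.
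\end{abstract}

\section{Introduction}

At high signal-to-noise ratios, iterative decoders of low-density parity-check (LDPC) codes fail mostly on small subgraphs of the Tanner graph, called {\em trapping sets}. Stopping sets and absorbing sets are familiar examples. A basic question is how many trapping sets of a given shape a random code has.

Average numbers of stopping sets were studied by Orlitsky {\em et al.}~\cite{OVZ}, and those of whole classes of trapping sets by Milenkovic {\em et al.}~\cite{MSW}. Dehghan and Banihashemi~\cite{DB} considered one structure at a time. Their main result~\cite[Theorem~1]{DB} concerns uniformly random Tanner graphs with $n$ variable nodes, given degree distributions and bounded degrees. It says that a fixed structure $\cS$, whose degrees are compatible with the distributions, has $\Theta(n^{|V(\cS)|-|E(\cS)|})$ copies on average.

The difficulty in this theorem is that Tanner graphs have no parallel edges. The proof in~\cite{DB} counts copies in the configuration model~\cite{Bol}, where parallel edges are allowed. It returns to Tanner graphs through a result of~\cite{DBc}, which rests on a Poisson limit theorem for short cycles. That result transfers properties that hold with probability tending to one. To transfer a lower bound on an expectation, one must also control the probability of having no parallel edges given a copy of $\cS$.

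The standard way to avoid configurations is McKay's method of switchings~\cite{McK}; see also~\cite{KSV,GO}, and~\cite{LMT} for a recent treatment that includes bipartite graphs. One counts forward and backward switchings to bound, from both sides, the probability of an edge conditioned on other edges. These bounds are multiplied over the edges of $\cS$, and the products are summed over all positions of $\cS$. This method gives the leading constant, and it applies far beyond bounded degrees.

In this paper, we prove the theorem of~\cite{DB}, for every fixed structure and all bounded degree sequences, without estimating the probability of any edge or subgraph. Let $\cS$ have $v$ nodes and $m$ edges. Cutting every edge of $\cS$ in the middle leaves $v$ stars. These stars have the same degree sequence as $\cS$ together with $m$ separate edges. Exchanging one induced subgraph for the other is a bijection, so the two have the same expected number of induced embeddings. In every graph of the ensemble, each star and each edge can be chosen in $\Theta(n)$ ways. Hence
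$$
(\text{average number of copies of } \cS)\times\Theta(n^m)=\Theta(n^v)\:.
$$
There is no conditioning, no induction on the edges, and no separate argument for the lower bound.

The ingredients have precedents. That the probability of an induced subgraph depends only on its degree sequence can be read off from the introduction of Gao {\em et al.}~\cite{GSW}. For a cycle, our exchange is the switching of McKay {\em et al.}~\cite{MWW}, which turns a $k$-cycle and $k$ other edges into $k$ paths of length two. Johnson~\cite[Lemma~6]{Joh} sums the reverse switchings over all positions of the cycle in a regular graph. His switchings must leave all other short cycles unchanged, and his count uses earlier bounds on subgraph probabilities. Recently, Riordan and Wormald~\cite[Lemma~6]{RW} switched all the edges of an arbitrary fixed subgraph at once, and obtained an upper bound on its expected number of copies in the regular case. Our contribution is to require both sides of the exchange to be induced, with one side a union of stars. The exchange is then always possible in both directions, and the counts that remain hold in each individual graph. We claim novelty only for this proof. The leading constant can also be derived from~\cite{McK}.

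The rest of the paper proceeds as follows. Section~\ref{S2} fixes the notation. Section~\ref{S3} contains the theorem, its proof and its application to trapping sets. Section~\ref{S4} compares the leading term with published counts, and Section~\ref{S5} concludes.

\section{Definitions and Notations}
\label{S2}

All graphs are bipartite and have no parallel edges. The nodes on one side are called {\em variable nodes} and those on the other side {\em check nodes}. All maps between graphs, including isomorphisms, preserve the two types. We write $V(H)$ and $E(H)$ for the node and edge sets of a graph $H$, $d_H(z)$ for the degree of a node $z$, and $\aut(H)$ for the number of automorphisms. An injective map $\varphi:V(H)\to V(G)$ is an {\em induced embedding} of $H$ in $G$ if two nodes are adjacent in $H$ exactly when their images are adjacent in $G$.

Fix a set $U$ of $n$ variable nodes, a set $W$ of check nodes, and a degree $d(p)\in\{1,\ldots,\Delta\}$ for each $p\in U\cup W$. The {\em ensemble} $\cG$ is the set of all graphs on $U\cup W$ with these degrees. We assume that it is non-empty and give it the uniform distribution. Its members, the {\em Tanner graphs}, all have the same number $\eta$ of edges, and $n\le\eta\le\Delta n$. The {\em degree distributions} $\lambda(x)=\sum_i\lambda_ix^{i-1}$ and $\rho(x)=\sum_i\rho_ix^{i-1}$ are defined by the rule that $U$ has $\lambda_i\eta/i$ nodes of degree $i$, and $W$ has $\rho_i\eta/i$ nodes of degree $i$.

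For $G\in\cG$ and $T\subseteq U$, the subgraph $G(T)$ {\em induced by} $T$ consists of $T$, all its neighbors, and all the edges incident to $T$. A {\em structure} is a non-empty graph $\cS$ without isolated nodes. It need not be connected. A {\em copy} of $\cS$ in $G$ is a set $T\subseteq U$ with $G(T)$ isomorphic to $\cS$, and $X_{\cS}(G)$ is the number of copies.

Let $P(j,k)=j(j-1)\cdots(j-k+1)$, with $P(j,0)=1$. To a node $z$ of $\cS$ with $d_{\cS}(z)=k$, we assign the weight
\begin{equation}\label{mu}
\mu_z=\begin{cases}(k-1)!\,\lambda_k, & \text{if $z$ is a variable node,}\\[2pt]
\sum_j\rho_j\,P(j-1,k-1), & \text{if $z$ is a check node.}\end{cases}
\end{equation}
We call $\cS$ {\em compatible} with $(\lambda,\rho)$ if all its weights are positive. This means that each variable degree of $\cS$ occurs in $\lambda$, and that no check degree of $\cS$ exceeds the largest degree in $\rho$. An incompatible structure has no copies at all. Compatibility is therefore necessary for any lower bound, and it is also used in the proof in~\cite{DB}.

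Finally, a {\em $k$-star} of $G$ is a node, called the {\em center}, together with an ordered list of $k$ distinct neighbors. A node of degree $j$ is the center of $P(j,k)$ such stars. Since $G$ is bipartite, the leaves of a star are never adjacent to each other.

\section{Asymptotic Average Number of a Fixed Structure in Tanner Graph Ensembles}
\label{S3}

\subsection{Main Result}

The following is Theorem~1 of~\cite{DB}, with the leading constant included.

\begin{theo}\label{T1}
Fix a natural number $\Delta$ and a structure $\cS$ with $v$ nodes and $m$ edges. Let $\cG$ be an ensemble with $n$ variable nodes, $\eta$ edges, degrees at most $\Delta$, and degree distributions $(\lambda,\rho)$. Then, as $n\to\infty$,
\begin{equation}\label{main}
\E(X_{\cS})=\big(c_{\cS}+O(1/n)\big)\,\eta^{\,v-m}\:,\qquad
c_{\cS}=\frac{1}{\aut(\cS)}\prod_{z\in V(\cS)}\mu_z\:,
\end{equation}
where the implied constant depends only on $\cS$ and $\Delta$. In particular, if the degree distributions equal, or converge to, a fixed pair with which $\cS$ is compatible, then
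\begin{equation}\label{theta}
\E(X_{\cS})=\Theta\big(n^{|V(\cS)|-|E(\cS)|}\big)\:.
\end{equation}
\end{theo}

\begin{proof}
For each edge $f$ of $\cS$, take a new variable node $x_f$ and a new check node $y_f$. Let $V$ consist of $V(\cS)$ and these $2m$ nodes. We define two graphs $A$ and $B$ on $V$. Each edge $f=\{x,y\}$ of $\cS$, with $x$ its variable node, contributes
$$
\{x,y\}\ \text{and}\ \{x_f,y_f\}\ \text{to } A\:,\qquad\qquad
\{x,y_f\}\ \text{and}\ \{x_f,y\}\ \text{to } B\:.
$$
Thus $A$ is the disjoint union of $\cS$ and $m$ edges, and $B$ is a disjoint union of $v$ stars, one centered at each $z\in V(\cS)$ and having $d_{\cS}(z)$ leaves. Every node has the same degree in $A$ as in $B$.

Call an injective map $\varphi:V\to U\cup W$ a {\em placement} if it preserves node types and
\begin{equation}\label{deg}
d(\varphi(x))=d_{\cS}(x)\quad\text{for every variable node $x$ of $\cS$.}
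\end{equation}
The set of placements does not depend on $G$. Let $N_A(G)$ and $N_B(G)$ be the numbers of placements that are induced embeddings in $G$ of $A$ and of $B$, respectively.

\smallskip\noindent
\underline{Exchanging $A$ and $B$:}
Fix a placement $\varphi$, and suppose that it is an induced embedding of $A$ in $G\in\cG$. Delete the images of the edges of $A$. No edge remains inside $\varphi(V)$, so we can insert the images of the edges of $B$ without creating parallel edges. All degrees are restored. The result is a graph of $\cG$ in which $\varphi$ is an induced embedding of $B$. The same operation with $A$ and $B$ interchanged is the inverse map. So $\varphi$ is an induced embedding of $A$ and of $B$ in equally many graphs of $\cG$. Summing over $\varphi$ gives
\begin{equation}\label{id}
\E(N_A)=\E(N_B)\:.
\end{equation}

\smallskip\noindent
\underline{Counting $A$ and $B$ in a single graph:}
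Fix any $G\in\cG$. We build an induced embedding of a disjoint union part by part. The only constraint between parts is that each new part avoids the nodes already used and their neighbors. A $k$-star that violates this has its center within distance two of one of at most $v+2m$ used nodes. Whatever the earlier choices, the number of excluded $k$-stars is therefore at most the constant
$$
K=(v+2m)(1+\Delta+\Delta^2)\,\Delta!\:.
$$
This also covers edges, viewed as $1$-stars centered at their variable nodes. We take $n$ large enough that $\eta>K$.

Consider the star of $B$ centered at $z\in V(\cS)$, and let $k=d_{\cS}(z)$. Before exclusions, it has $(\lambda_k\eta/k)\,k!$ possible images if $z$ is a variable node, by (\ref{deg}), and $\sum_j(\rho_j\eta/j)P(j,k)$ if $z$ is a check node. In both cases this number is $\mu_z\eta$. With $t_+=\max\{t,0\}$, we obtain
\begin{equation}\label{NB}
\prod_{z\in V(\cS)}(\mu_z\eta-K)_+\ \le\ N_B(G)\ \le\ \prod_{z\in V(\cS)}(\mu_z\eta)\:.
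\end{equation}

For $A$, we embed $\cS$ first. For an induced embedding of $\cS$, condition (\ref{deg}) says that the image contains every edge of $G$ incident to its variable nodes. These embeddings are thus exactly the isomorphisms from $\cS$ to subgraphs of the form $G(T)$, and there are $\aut(\cS)X_{\cS}(G)$ of them. Each of the $m$ separate edges then has between $\eta-K$ and $\eta$ possible images, so
\begin{equation}\label{NA}
\aut(\cS)\,X_{\cS}(G)\,(\eta-K)^m\ \le\ N_A(G)\ \le\ \aut(\cS)\,X_{\cS}(G)\,\eta^m\:.
\end{equation}

Taking expectations in (\ref{NB}) and (\ref{NA}), and using (\ref{id}), we have
$$
\frac{\prod_z(\mu_z\eta-K)_+}{\eta^m}\ \le\ \aut(\cS)\,\E(X_{\cS})\ \le\ \frac{\prod_z(\mu_z\eta)}{(\eta-K)^m}\:.
$$
Since $0\le\mu_z\le\Delta!$ and $\eta\ge n$, both bounds equal $\big(\prod_z\mu_z+O(1/n)\big)\eta^{v-m}$. This proves (\ref{main}). Under the last hypothesis of the theorem, $c_{\cS}$ tends to a positive limit, and (\ref{theta}) follows from $n\le\eta\le\Delta n$.
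\end{proof}

\subsection{Trapping Sets}

A set $T\subseteq U$ is an {\em $(a,b)$ trapping set} if $|T|=a$ and $G(T)$ has $b$ check nodes of odd degree. Theorem~\ref{T1} applies to each structure in such a class. For connected structures, it gives the classification by cycles found in~\cite{DB}.

\begin{cor}\label{C1}
Suppose that the degrees are bounded, that the degree distributions are fixed, and that $\cS$ is a fixed, connected and compatible structure. As $n\to\infty$, $\E(X_{\cS})$ tends to infinity if $\cS$ has no cycle, to $c_{\cS}>0$ if $\cS$ has exactly one cycle, and to zero otherwise.
\end{cor}

\begin{proof}
A spanning tree of $\cS$ omits $m-v+1$ edges, and each omitted edge closes a different cycle with the tree. If only one edge is omitted, its cycle is the only one. The three cases therefore correspond to $v-m=1$, $v-m=0$ and $v-m<0$. Now apply (\ref{main}).
\end{proof}

\begin{rem}
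Connectedness is needed in Corollary~\ref{C1}, although not in Theorem~\ref{T1}. The disjoint union of a tree and a cycle has exactly one cycle, but has $v-m=1$.
\end{rem}

\begin{ex}
Fix $a,k\ge2$. Let $\cS$ be a cycle of length $2a$ with $k-2$ check nodes of degree one attached to each variable node. The variable nodes have weight $(k-1)!\,\lambda_k$, the check nodes on the cycle have weight $\rho'(1)$, and the other check nodes have weight $1$. Also, $\aut(\cS)=2a\,((k-2)!)^a$. For bounded degrees and fixed distributions, we thus have
$$
\lim_{n\to\infty}\E(X_{\cS})=\frac{\big((k-1)\,\lambda_k\,\rho'(1)\big)^a}{2a}\:.
$$
For $k=2$ and $k=3$, this expression appears in~\cite[Section~IV]{DB} as an approximation, with accuracy guaranteed up to a constant factor. For these structures it is in fact the exact limit.
\end{ex}

\section{Numerical Results}
\label{S4}

Equation (\ref{main}) also gives the rate at which a structure with several cycles disappears. As an illustration, consider ensembles with all variable degrees equal to $d_v$ and all check degrees equal to $d_c$. Let $\cS$ have four variable nodes of degree $d_v$, with five of the six pairs each joined through one check node of degree two, and all other check nodes of degree one. Then $v-m=-1$.

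For $(d_v,d_c)=(3,6)$, this is a $(4,2)$ trapping set with $\aut(\cS)=4$, so $c_{\cS}=2^4\,5^5/4=12500$. For $(d_v,d_c)=(4,8)$, it is a $(4,6)$ trapping set with $\aut(\cS)=16$, so $c_{\cS}=6^4\,7^5/16=1361367$. In each case, $\cS$ is the only structure in its class that has no $4$-cycle and is elementary, i.e., has check degrees at most two.

Table~\ref{Tab} compares the leading term $c_{\cS}/(d_vn)$ with the counts of leafless elementary trapping sets reported for these classes in~\cite[Section~VI]{DB}. Those counts come from individual codes, which need not be uniform samples from $\cG$, so the comparison is only illustrative.

\begin{table}[ht]
\centering
\caption{Counts reported in~\cite{DB} and the leading term of (\ref{main})}
\label{Tab}
\begin{tabular}{|l||c|c|c|c|c||c|c|c|c|}
\hline
 & \multicolumn{5}{c||}{$(4,2)$ class, $(3,6)$-regular codes} & \multicolumn{4}{c|}{$(4,6)$ class, $(4,8)$-regular codes}\\ \hline
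$n$ & 816 & 1008 & 4000 & 20000 & 50000 & 4000 & 8000 & 10000 & 20000\\ \hline
Count & 3 & 6 & 1 & 0 & 0 & 91 & 55 & 33 & 17\\ \hline
$c_{\cS}/(d_vn)$ & 5.1 & 4.1 & 1.0 & 0.2 & 0.1 & 85.1 & 42.5 & 34.0 & 17.0\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{S5}

We derived the average multiplicity of any fixed structure in uniformly random Tanner graphs with bounded degrees from one bijection and a count of stars. The argument also explains the exponent $|V(\cS)|-|E(\cS)|$. Each node of a compatible structure contributes a star to one side of the identity (\ref{id}), each edge contributes a separate edge to the other side, and each of these can be placed in linearly many ways.

\end{document}
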